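# Calibration-Free Safe Inference-Time Alignment on a Batch: Minimax Rates and the Value of One Extra Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for safe inference-time alignment estimate a penalty weight on calibration prompts and hold it fixed during decoding. Their safety depends on the estimate and on the absence of prompt shift. We show that calibration can be dropped when rewards are bounded, costs are nonnegative, and a known fallback response lies strictly within budget. Given any batch of $n$ prompts with $M$ sampled responses each, one convex program meets $d$ expected-cost constraints on that batch exactly. Without KL regularization, and with a cost-free fallback, its regret against a perfectly calibrated selector using $N\le M$ samples is at most a constant times

$$\min\Big\{1,\ \sqrt{\frac dn},\ \frac{dN}{n(M-N)}\Big\}.$$

We prove that this rate is minimax optimal in all four parameters. For fixed $d$ and $N$, one extra sample per prompt thus improves the rate from $n^{-1/2}$ to $n^{-1}$, with no strong convexity assumption. For the KL-regularized objective, we obtain a $1/M$ rate against any safe policy of bounded coverage. Finally, we give exact expected-cost guarantees for arbitrary decoders, including token-level ones. With $T$ calls per prompt, and access to likelihood ratios in the regularized case, the constraints add only $\widetilde O(d/T)$ to the decoder's own optimization error.

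## 1 Introduction

Safe RLHF (Dai et al., 2023) maximizes helpfulness subject to a bound on expected harm. Because fine-tuning is expensive, Chittepu et al. (2026) proposed Lagrangian Reward Augmentation (LARA), which treats the constraint at decoding time. LARA estimates a multiplier $\lambda$ from calibration data and hands the score $r-\lambda c$ to an existing decoder, such as Best-of-$N$ or token-level guided decoding.

A user of such a method needs to know whether the deployed decoder meets the budget, and how much helpfulness is lost by not knowing the right multiplier. The analysis of LARA answers a narrower question. It bounds the error in $\lambda$ for an idealized Gibbs policy, assuming a strongly convex dual and a fixed prompt distribution. Prompt shift and token-level decoding are explicitly left to heuristics. Strong convexity is also a real restriction: the dual of Best-of-$N$ over finitely many responses is piecewise linear.

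We study a different use of the same dual. We minimize it on the candidates drawn for the prompts being served, and answer with those same candidates. The budget then holds by construction on every batch, including a batch of one prompt. The difficulty is to bound the loss in helpfulness, since sampling noise suggests a loss of order $n^{-1/2}$. Our main observation is that a selected score can have high variance only if one more candidate would improve it substantially. That improvement pays for the noise.

We prove four results, all under the boundedness and fallback assumptions of Section 3.1. First, we bound the regret against perfectly calibrated $N$-sample selection, and show that $N+1$ samples already give the rate $dN/n$. Second, we compete with the KL-regularized Safe RLHF optimum itself when it has bounded coverage. Third, we wrap any Lagrangian decoder so that it meets the budget exactly and nearly retains its Lagrangian value. Fourth, for the unregularized objective, we prove matching lower bounds, and show that methods which fix their rule before deployment need order $n^2$ calibration prompts to match a batch of size $n$.

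## 2 Background

### 2.1 Safe RLHF

Fix arbitrary prompts $x_1,\dots,x_n$ and a countable response set. Write $\nu_i=\pi_{\rm ref}(\cdot\mid x_i)$ for the reference policy, $r_i(y)$ for the reward, and $c_i(y)\in\mathbb R^d$ for the vector of costs. For a policy $\pi=(\pi_1,\dots,\pi_n)$ and a coefficient $\beta\ge0$, define

$$J(\pi)=\frac1n\sum_i\Big[\mathbb E_{\pi_i}r_i-\beta\,\mathrm{KL}(\pi_i\Vert\nu_i)\Big],\qquad \mathrm{Cost}(\pi)=\frac1n\sum_i\mathbb E_{\pi_i}c_i .$$

A policy is *safe* if $\mathrm{Cost}(\pi)\le\tau$ coordinatewise. Let $V^\star$ be the supremum of $J$ over safe policies. This is the Safe RLHF problem for the empirical distribution of the batch. A method that is safe on every batch meets the average budget under every prompt distribution.

### 2.2 Lagrangian Reward Augmentation

For $\lambda\in[0,\infty)^d$, the augmented reward is $z_i(y,\lambda)=r_i(y)-\lambda\cdot c_i(y)$. When $\beta>0$, the dual function is

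$$\lambda\cdot\tau+\frac\beta n\sum_i\log\mathbb E_{\nu_i}e^{z_i(Y,\lambda)/\beta}$$

(Huang et al., 2024; Chittepu et al., 2026). LARA takes $d=1$, minimizes a Monte Carlo estimate of this function on calibration prompts, and decodes new prompts at the minimizer. Appendix A discusses other related work.

## 3 Method: Joint Selection

Section 3.1 defines the method and establishes its safety. Section 3.2 bounds its loss in helpfulness. Section 3.3 treats decoders other than reranking.

### 3.1 Model and Estimation

We assume throughout that:

- $r_i(y)\in[0,1]$, $c_i(y)\in[0,\infty)^d$ and $\tau\in(0,\infty)^d$. Costs need no upper bound.
- A known fallback response $\bot$, such as a refusal, satisfies $c_i(\bot)\le(1-\gamma)\tau$ for all $i$, where $\gamma\in(0,1]$.
- If $\beta>0$, the probabilities $\rho_i=\nu_i(\bot)$ are known and lie in $[\rho,1)$ for some $\rho>0$.

The fallback is a per-prompt strengthening of Slater's condition. Let $p_i$ be $\nu_i$ conditioned on $y\ne\bot$, and set

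$$L=\frac{1+\beta\log(1/\rho)}{\gamma},\qquad B=L+2\beta,\qquad \mathcal K=\{\lambda\ge0:\lambda\cdot\tau\le L\}. \tag{1}$$

When $\beta=0$, read $\beta\log\sum_k a_ke^{z_k/\beta}$ as $\max_k z_k$ and drop all other terms multiplied by $\beta$. In particular, $B=1$ if $\beta=0$ and the fallback has zero cost.

> **Algorithm 1: Joint Selection**
>
> 1. For each $i$, draw $Y_{i1},\dots,Y_{iM}$ independently from $p_i$ and put $Y_{i0}=\bot$. Set $a_{i0}=\rho_i$ and $a_{ik}=(1-\rho_i)/M$ for $k\ge1$.
> 2. Over probability vectors $w_1,\dots,w_n$, solve
> $$\widehat V=\max_w\ \frac1n\sum_{i,k}w_{ik}\Big[r_i(Y_{ik})-\beta\log\frac{w_{ik}}{a_{ik}}\Big]\quad\text{s.t.}\quad\frac1n\sum_{i,k}w_{ik}c_i(Y_{ik})\le\tau. \tag{2}$$
> 3. Answer prompt $i$ with $Y_{ik}$ with probability $w_{ik}$.

Let $\hat\pi_i$ be the marginal law of the $i$th answer. Define the empirical dual

$$\hat g_M(\lambda)=\lambda\cdot\tau+\frac1n\sum_i h_{i,M}(\lambda),\qquad h_{i,M}(\lambda)=\beta\log\sum_{k=0}^M a_{ik}e^{z_i(Y_{ik},\lambda)/\beta}.$$

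**Lemma 1 (Safety and duality).** *For every realization of the candidates, the expected average cost of the answers is at most $\tau$. Moreover, $\widehat V=\min_{\mathcal K}\hat g_M$ and $J(\hat\pi)\ge\mathbb E\widehat V$.*

The proof is in Appendix B. For $\beta>0$, the optimal weights are proportional to $a_{ik}e^{z_i(Y_{ik},\hat\lambda)/\beta}$, where $\hat\lambda$ minimizes $\hat g_M$. For $d=1$ this is the same bisection that LARA performs.

For $\beta=0$, program (2) is linear, and an optimal vertex randomizes at most $d$ answers. If the fallback has zero cost, substituting it for those answers makes the *realized* cost meet the budget, at an extra loss of at most $d/n$.

Our first benchmark is

$$V_N=\min_{\lambda\in\mathcal K}g_N(\lambda),\qquad g_N=\mathbb E\,\hat g_N .$$

An *$N$-candidate rule* sees $N$ independent draws from each $p_i$, and answers each prompt with one of its draws or with $\bot$. For $\beta=0$, weak duality shows that every safe $N$-candidate rule has helpfulness at most $V_N$. This holds even for a rule that knows every $p_i$ and is safe only on average over its draws. In particular, it covers perfectly calibrated Best-of-$N$. For $\beta>0$, the same bound holds with the KL penalty charged on selection weights, as in (2).

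### 3.2 Theoretical Results

Two lemmas take the place of strong convexity. Both are proved in Appendix C. The first bounds the noise in a selected score by the benefit of additional candidates.

**Lemma 2 (Variance is bounded by gain).** *Let $S_1,S_2,\dots$ be i.i.d. in an interval of length $L$, and let $H_m=\beta\log\big(\frac1m\sum_{k\le m}e^{S_k/\beta}\big)$. For $M>N\ge1$,*

$$\operatorname{Var}H_M\le(L+2\beta)\,\frac{M}{M-N}\,\mathbb E[H_M-H_N].$$

The second turns a bound at each multiplier into a bound at the data-dependent multiplier. It needs no Lipschitz constant and loses no logarithmic factor.

**Lemma 3 (Maximum of a random concave function).** *Let $\Theta\subset\mathbb R^D$ be compact and convex with nonempty interior. Let $G=G_0+\sum_jX_j$ be a uniformly bounded, continuous, concave random function on $\Theta$, where $G_0$ is deterministic and the finitely many $X_j$ are independent. Suppose that, for some $s>0$ and every $\theta$,*

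$$X_j(\theta)-\mathbb EX_j(\theta)\le2s,\qquad \operatorname{Var}G(\theta)\le-s\,\mathbb EG(\theta).$$

*Then $\mathbb Ee^{G(\theta)/(2s)}\le1$ for each $\theta$, and $\mathbb E\max_\Theta G\le3Ds$.*

**Theorem 4 (Regret against perfect calibration).** *For every batch and all $M\ge N\ge1$, Algorithm 1 is safe and*

$$J(\hat\pi)\ \ge\ V_N-B\min\Big\{1,\ \sqrt{\frac{3d}n},\ \frac{16\,dN}{n(M-N)}\Big\}, \tag{3}$$

*where the last term is infinite if $M=N$. If $M=N+1$, then also*

$$J(\hat\pi)\ \ge\ \frac{V_N+V_{N+1}}2-\frac{6Bd(N+1)}n. \tag{4}$$

See Appendix D for the proof. Doubling the number of samples gives regret at most $16Bd/n$, whatever $N$ is. By (4), if an extra sample has any value to the benchmark, the method exceeds $V_N$ once $n>12Bd(N+1)/(V_{N+1}-V_N)$. For fixed $\gamma$, the bounds do not deteriorate as $\tau$ or $\beta$ tends to zero.

The next result removes the restriction to selection rules. It is proved in Appendix E.

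**Theorem 5 (Regret against Safe RLHF).** *Let $\pi$ be a safe policy with $\pi_i(y)\le Cp_i(y)$ for all $i$ and all $y\ne\bot$, where $C\ge1$. Then Algorithm 1, which does not know $C$, satisfies*

$$J(\hat\pi)\ \ge\ J(\pi)-\frac{27BC}{M}\Big(1+\frac dn\Big).$$

Taking $n=1$ enforces the budget separately at every prompt, and $O(BCd/\varepsilon)$ samples give regret $\varepsilon$.

### 3.3 Token-Level and Other Decoders

Now let a *decoder* be any measurable family of response distributions $q_{i,\lambda}$, and write $q_\lambda=(q_{i,\lambda})_{i\le n}$. A call at $(i,\lambda)$ returns an independent $Y\sim q_{i,\lambda}$. If $\beta>0$, it also returns the ratio $\nu_i(Y)/q_{i,\lambda}(Y)$. A softmax token-level decoder obtains this ratio by multiplying next-token probabilities.

For $\epsilon\in(0,\frac12]$, define $L_\epsilon,B_\epsilon,\mathcal K_\epsilon$ by (1) with $\rho\epsilon^2$ in place of $\rho$. The decoder's Lagrangian value is

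$$V_{\rm dec}=\inf_{\lambda\in\mathcal K_\epsilon}\big\{J(q_\lambda)-\lambda\cdot(\mathrm{Cost}(q_\lambda)-\tau)\big\}.$$

Suppose that, for each $\lambda\in\mathcal K_\epsilon$, the decoder solves the *unconstrained* regularized problem with reward $r-\lambda\cdot c$ to within $\delta$. Then weak duality gives $V_{\rm dec}\ge V^\star-\delta$.

**Theorem 6 (Exact safety for any decoder).** *There are wrappers that make at most $T$ calls per prompt, return only decoder outputs or $\bot$, and are safe conditionally on all decoder outputs, with the following guarantees.*

*(a) With $\epsilon=1/(2T)$, for all $n,T\ge1$,*
$$J(\hat\pi)\ge V_{\rm dec}-7B_\epsilon\,\frac dT\log\big(e(1+T/d)\big).$$

*(b) With $\epsilon=1/(2nT)$ and $R=\lceil3d\log(2nT)\rceil$, if $T\ge2R$, then*
$$J(\hat\pi)\ge V_{\rm dec}-\Big(\frac{33B_\epsilon R}{T}+\beta\Big)\frac{\log R}{n}.$$

The wrappers choose multipliers adaptively and then select among the outputs. They are defined and analyzed in Appendix F. The decoder's cost need not be monotone or continuous in $\lambda$. Errors in a prefix scorer can lower helpfulness through $\delta$, but cannot cause a budget violation. The theorem counts decoder calls only, and the wrappers also compute $d$-dimensional centroids.

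## 4 Optimality

We address two questions:

1. Can any safe selection rule have smaller worst-case regret?
2. Could a method that calibrates in advance obtain the same rate from the extra samples?

In this section $\beta=0$, rewards and costs are binary, and the fallback has zero cost, so $B=1$. The proofs are in Appendix G. Each lower bound is proved against an explicit safe $N$-candidate rule.

### 4.1 The Minimax Rate

**Theorem 7 (Matching lower bound).** *For all $n,d\ge1$ and $M\ge N\ge1$, there are scores and a budget with the following property. For any $M$-candidate rule that is safe for every $(p_i)$, even only on average over its draws, there is a choice of $(p_i)$ on which its helpfulness is at most*

$$V_N-\frac1{20000}\min\Big\{1,\ \sqrt{\frac dn},\ \frac{dN}{n(M-N)}\Big\}.$$

Together with Theorem 4, this determines the minimax regret up to a universal constant. The proof gives two further lower bounds for $\beta=0$:

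- Order $\min\{1,dC/(nM)\}$ against policies of integer coverage $C\le M$. Thus Theorem 5 has the optimal order when $n\le d$.
- Order $\min\{1,d/(nT)\}$ for wrappers. Thus Theorem 6(b), and Theorem 6(a) at $n=1$, are optimal up to logarithms.

### 4.2 Comparison Against Calibrating in Advance

A *two-stage method* observes $n_0$ calibration prompts with $M$ draws each. It then outputs an $M$-candidate rule that treats each deployment prompt separately. This includes LARA with Best-of-$M$, with or without a bootstrap margin.

**Theorem 8 (The cost of calibrating in advance).** *Let $d=1$ and $M\ge N$, and let all prompts share one response distribution $p$. There are scores and a budget with the following property. If, for every $p$, a two-stage method outputs a safe rule with probability at least $0.9$, then for some $p$ its rule has helpfulness at most*

$$V_N-\frac{N}{20M\sqrt{n_0}}$$

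*with probability at least $0.49$.*

For $M\ge2N$, Algorithm 1 loses at most $32N/(Mn)$. Matching it requires order $n^2$ calibration prompts, even without prompt shift.

## 5 Conclusion

Given a safe fallback, solving the empirical dual on the candidates being served enforces expected-cost constraints on every batch. A few extra samples give fast rates without curvature, and for unregularized selection these rates are minimax optimal.

The guarantees concern the supplied cost models and do not correct errors in them. Sharing a budget across prompts requires processing those prompts together, and the fast rates are relative to the optimum for the batch rather than for a prompt population. We prove no lower bounds for fixed $\beta>0$, and we report no experiments.

## References

- S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
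- Y.-C. Akchen, V. Mišić. Column-randomized linear programs: performance guarantees and applications. arXiv:2007.10461, 2020.
- A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- J. Bulow, P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.
- G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- M. Chehade et al. Bounded rationality for LLMs: satisficing alignment at inference-time. arXiv:2505.23729, 2025.
- Y. Chen, W. Wang. Beyond non-degeneracy: revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.
- Y. Chittepu, A. Joshi, S. Chintala, S. Niekum. Safe inference-time alignment via Lagrangian reward augmentation. arXiv:2607.02781, 2026.
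- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- J. Dai et al. Safe RLHF: safe reinforcement learning from human feedback. 2023.
- A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.
- A. Huang et al. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*, 2025.
- X. Huang et al. One-shot safety alignment for large language models via optimal dualization. *NeurIPS*, 2024.
- T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- A. Wachi, T. Tanabe, Y. Akimoto. Safety hacking in constrained Best-of-N inference-time scaling. arXiv:2608.22915, 2026.

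## A Related Work

The closest work is LARA (Chittepu et al., 2026). Apart from the fallback term, $\hat g_M$ is its estimator. Its authors also advise deploying at least as many candidates as were used for calibration, which prompted our comparison of two sample sizes. Huang et al. (2024) used the closed-form dual for fine-tuning. Chehade et al. (2025) impose threshold constraints at each token and bound a Lagrangian gap. Huang et al. (2025) study coverage and reward error without constraints. Wachi et al. (2026) show how Best-of-$N$ amplifies errors in a learned safety filter, an issue complementary to ours.

Program (2) has random columns. Akchen and Mišić (2020) prove a gap of order $C/\sqrt M$ against a covered solution for general linear programs, with constants depending on the dual solutions and provided the sampled program is feasible. Theorem 5 uses our additional structure to obtain a $1/M$ rate. In the special case $n=1$, $\beta=0$, a $1/M$ rate can also be derived from the leave-one-out bound of Calafiore and Campi (2005). Applied to a batch, that argument pays for $n+d$ variables and does not give regret that vanishes with $n$. Learning dual prices from samples is classical in online allocation (Agrawal et al., 2014). There, Chen and Wang (2025) obtain faster rates for the gap between sampled and expected programs under distributional conditions. Theorem 4 needs no such conditions.

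Trading knowledge of a distribution for one more draw follows the example of Bulow and Klemperer (1996). Offsetting noise by a variance term is standard in the theory of fast rates (Koren and Levy, 2015; Liang et al., 2015). Here the offset comes from extra candidates rather than from curvature of a loss. Lemma 2 uses the conditional-variance inequality of Dembo et al. (2001). Lemma 3 combines localization in the style of Catoni (2007) with the shrinking argument of Blum and Kalai (1999). The multipliers in Theorem 6 are chosen by the universal portfolio of Cover (1991) and by the center-of-gravity method of Levin and Newman.

## B Proof of Lemma 1

Safety is the constraint in (2).

**The KL term.** Consider a random finite list of responses $Y_k$, with weights $a_k\ge0$ and a probability vector $w$. If $\mathbb E\sum_ka_k\delta_{Y_k}\le\nu$, the log-sum inequality, applied at each response, gives

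$$\mathrm{KL}\Big(\mathbb E\sum_kw_k\delta_{Y_k}\,\Big\Vert\,\nu\Big)\le\mathbb E\sum_kw_k\log\frac{w_k}{a_k}. \tag{5}$$

Since $\mathbb E\sum_ka_{ik}\delta_{Y_{ik}}=\nu_i$, we obtain $J(\hat\pi)\ge\mathbb E\widehat V$.

**Duality.** Always returning $\bot$ is strictly feasible, so strong duality holds. By the Gibbs variational formula, the dual function is $\hat g_M$. It satisfies $\hat g_M(0)\le1$ and

$$\hat g_M(\lambda)\ge\gamma\,\lambda\cdot\tau-\beta\log(1/\rho).$$

Its minimizers therefore lie in $\mathcal K$. $\square$

We will also use the representation

$$h_{i,M}=\beta\log\Big(\frac1M\sum_{k=1}^Me^{S_{ik}/\beta}\Big),\qquad S_{ik}=\beta\log\big(\rho_ie^{z_i(\bot,\lambda)/\beta}+(1-\rho_i)e^{z_i(Y_{ik},\lambda)/\beta}\big). \tag{6}$$

For $\lambda\in\mathcal K$, we have $1\ge S_{ik}\ge-\beta\log(1/\rho)-(1-\gamma)L=1-L$.

## C Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $W=H_M-H_N$, so $|W|\le L$. The statistic $H_M$ is symmetric. Its Hoeffding decomposition therefore gives numbers $\sigma_j^2\ge0$ with

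$$\operatorname{Var}H_M=\sum_{j\ge1}\binom Mj\sigma_j^2,\qquad\operatorname{Var}\mathbb E[H_M\mid S_{1:N}]=\sum_{j\ge1}\binom Nj\sigma_j^2\le\frac NM\operatorname{Var}H_M.$$

As $H_N$ is a function of $S_{1:N}$,

$$\mathbb EW^2\ge\mathbb E\operatorname{Var}(H_M\mid S_{1:N})\ge\frac{M-N}M\operatorname{Var}H_M.$$

It remains to show that $\mathbb EW^2\le(L+2\beta)\mathbb EW$. If $\beta=0$, this follows from $0\le W\le L$. If $\beta>0$, exchangeability gives $\mathbb Ee^{-W/\beta}=1$. The inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ then yields

$$\mathbb EW=\beta\,\mathbb E\big[e^{-W/\beta}-1+W/\beta\big]\ge\frac{\mathbb EW^2}{2\beta+L}.\qquad\square$$

**Proof of Lemma 3.** Let $\eta=1/(2s)$. Independence and the bound $e^t\le1+t+t^2$ for $t\le1$ give, at every $\theta$,

$$\log\mathbb Ee^{\eta G}\le\eta\,\mathbb EG+\eta^2\operatorname{Var}G\le\tfrac\eta2\,\mathbb EG\le0. \tag{7}$$

This proves the first claim, without using concavity.

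Let $\hat\theta$ maximize $G$. The map $\theta\mapsto(\hat\theta+\theta)/2$ sends $\Theta$ into itself, so concavity gives

$$\int_\Theta e^{\eta G}\ \ge\ 2^{-D}e^{\eta G(\hat\theta)/2}\int_\Theta e^{\eta G/2}. \tag{8}$$

On the other hand,

$$\mathbb E\log\int_\Theta e^{\eta G}\ \le\ \log\int_\Theta e^{\eta\,\mathbb EG/2}\ \le\ \mathbb E\log\int_\Theta e^{\eta G/2}.$$

The first inequality uses Jensen's inequality and (7). The second uses convexity of $f\mapsto\log\int e^f$. Taking logarithms and expectations in (8) now gives $\mathbb EG(\hat\theta)\le4Ds\log2\le3Ds$. $\square$

## D Proof of Theorem 4

By Lemma 1, it suffices to bound $\mathbb E\widehat V$ from below. The first term of (3) follows from $V_N\le1$ and $\widehat V\ge-\beta\log(1/\rho)$.

**The fast rate.** Let $M>N$. If $M<4N$, place all $M$ candidates of a prompt in one group. Otherwise, split them into groups with sizes in $[2N,4N)$. Write $M_j$ for the sizes and $\omega_j=M_j/M$. In both cases,

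$$\omega_j\le\omega_j\frac{M_j}{M_j-N}\le\kappa:=\frac{16N}{3(M-N)}.$$

In the second case, this uses $m^2/(m-N)\le16N/3$ for $m\in[2N,4N]$.

Let $h_i^{(j)}$ be the quantity (6) computed on group $j$ alone. Define

$$F(\lambda)=\lambda\cdot\tau+\frac1n\sum_{i,j}\omega_jh_i^{(j)}(\lambda),\qquad G=n(V_N-F).$$

The function $F$ is convex, and $F\le\hat g_M$ by concavity of the logarithm. The terms $\omega_jh_i^{(j)}$ are independent, and each has range at most $\kappa B$. At every $\lambda\in\mathcal K$, Lemma 2 gives

$$\operatorname{Var}G\le\kappa B\sum_{i,j}\omega_j\big(\mathbb Eh_i^{(j)}-\mathbb Eh_{i,N}\big)=\kappa Bn(\mathbb EF-g_N)\le-\kappa B\,\mathbb EG. \tag{9}$$

Lemma 3 with $s=\kappa B$ yields $V_N-\mathbb E\widehat V\le3d\kappa B/n$. This is the third term of (3).

**The square-root rate.** We may assume $n\ge3d$. Set

$$s=L\sqrt{\frac n{12d}}\ge\frac L2,\qquad G=n(V_N-\hat g_M)-\frac{nL^2}{4s}.$$

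Lemma 2 implies $g_M\ge g_N\ge V_N$. Hence $\operatorname{Var}G\le nL^2/4\le-s\,\mathbb EG$. By Lemma 3,

$$n(V_N-\mathbb E\widehat V)\le\frac{nL^2}{4s}+3ds=L\sqrt{3dn}.$$

**One extra sample.** Let $M=N+1$ and $G=n\big(\frac12(V_N+V_M)-\hat g_M\big)$. Since $V_M\le g_M$ and $V_N\le g_N$, we have $-\mathbb EG\ge\frac n2(g_M-g_N)$. Lemma 2 gives $\operatorname{Var}G\le-2BM\,\mathbb EG$. Lemma 3 with $s=2BM$ proves (4). $\square$

## E Proof of Theorem 5

**A minorant of the exponential.** Define the convex function

$$\psi(\zeta)=\max_{|t|\le1}\{(1+t)\zeta-Bt^2\}=\zeta+Q(\zeta).$$

Here $Q(\zeta)=\zeta^2/(4B)$ for $|\zeta|\le2B$, and $Q(\zeta)=|\zeta|-B$ otherwise. For $\beta>0$,

$$\psi(\zeta)\le\max_{u\ge0}\{u\zeta-\beta(u\log u-u+1)\}=\beta(e^{\zeta/\beta}-1), \tag{10}$$

because $u\log u-u+1\le(u-1)^2$ and $\beta\le B$.

Let $u_i=\pi_i/p_i$ away from $\bot$. Set $b_{i0}=\pi_i(\bot)$ and $b_{ik}=u_i(Y_{ik})/M$ for $k\ge1$. On $\Theta=\mathcal K\times[1-L,1]^n$, define

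$$\zeta_i(y)=z_i(y,\lambda)-v_i-\beta\log\frac{\pi_i(y)}{\nu_i(y)},$$

$$F(\lambda,v)=n\,\lambda\cdot\tau+\sum_i\Big[v_i+\sum_kb_{ik}\psi(\zeta_i(Y_{ik}))\Big],$$

omitting terms with $b_{ik}=0$.

Take $v_i=h_{i,M}(\lambda)$. If $\beta>0$, then $\sum_kb_{ik}e^{\zeta_i(Y_{ik})/\beta}\le1$, so (10) gives

$$\sum_kb_{ik}\psi(\zeta_i(Y_{ik}))\le\beta\Big(1-\sum_kb_{ik}\Big).$$

This also holds for $\beta=0$, since then every $\zeta_i(Y_{ik})\le0$. The right side does not depend on $\lambda$ and has mean zero. Consequently, $n\,\mathbb E\widehat V\ge\mathbb E\min_\Theta F$.

**The mean.** Let $G=nJ(\pi)-F$, which is concave. At fixed $(\lambda,v)$, safety of $\pi$ gives

$$-\mathbb EG=n\,\lambda\cdot(\tau-\mathrm{Cost}(\pi))+\sum_i\mathbb E_{\pi_i}Q(\zeta_i)\ \ge\ \sum_i\mathbb E_{\pi_i}Q(\zeta_i).$$

**The variance.** For $y\ne\bot$, we have $z_i-v_i\le L$ and $u_i\le\min\{C,\pi_i/\nu_i\}$. Therefore $u_i\zeta_i\le CL+\beta/e\le CB$, and $u_i\psi(\zeta_i)\in[-CB,2CB]$. Directly from the definition of $\psi$,

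- $\psi^2\le BQ$ for $\zeta<-2B$;
- $\psi^2\le9BQ$ for $|\zeta|\le2B$;
- $\psi^2\le8\zeta Q$ for $\zeta>2B$.

In all cases $u_i\psi(\zeta_i)^2\le9CB\,Q(\zeta_i)$. The fallback terms are deterministic, so

$$\operatorname{Var}G\le\frac1M\sum_i\mathbb E_{p_i}\big[u_i^2\psi(\zeta_i)^2\big]\le\frac{9CB}M\sum_i\mathbb E_{\pi_i}Q(\zeta_i).$$

Lemma 3 applies with $s=9CB/M$ and $D=d+n$. Dividing its conclusion by $n$ and using Lemma 1 proves the theorem. $\square$

## F Proof of Theorem 6

In this appendix, $L,B,\mathcal K$ denote $L_\epsilon,B_\epsilon,\mathcal K_\epsilon$. Put $U=1+\beta\log(1/\epsilon)$. We may assume that $V_{\rm dec}$ is finite.

**One call.** Suppose a call at $(i,\lambda_t)$ returns $Y$, and let $W=\nu_i(Y)/q_{i,\lambda_t}(Y)$. Create two candidates: $\bot$ with weight $\epsilon\rho$, and $Y$ with weight $a=(1-\epsilon)\min\{W,1/\epsilon\}$. Their expected weighted measure is at most $\nu_i$. Their score

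$$S(\lambda)=\beta\log\big(\epsilon\rho\,e^{z_i(\bot,\lambda)/\beta}+a\,e^{z_i(Y,\lambda)/\beta}\big)$$

is convex and satisfies

$$U-\gamma L-(1-\gamma)\lambda\cdot\tau\le S(\lambda)\le U. \tag{11}$$

We have $\mathbb E\log_+(\epsilon W)\le\epsilon$ and $\log(1-\epsilon)\ge-2\epsilon$. So, given the past, the scores $S_i$ of one call per prompt satisfy

$$\lambda_t\cdot\tau+\frac1n\sum_i\mathbb ES_i(\lambda_t)\ \ge\ V':=V_{\rm dec}-3\beta\epsilon. \tag{12}$$

**Final selection.** Run $R$ rounds. In round $t$, make $k$ calls per prompt at a multiplier $\lambda_t\in\mathcal K$ determined by the past, and divide the candidate weights by $k$. With $S_{itj}$ the resulting scores, define the convex function

$$F_t(\lambda)=\lambda\cdot\tau+\frac\beta n\sum_i\log\Big(\frac1k\sum_{j=1}^ke^{S_{itj}(\lambda)/\beta}\Big).$$

By (11), $F_t\in[U-L,U+L]$ on $\mathcal K$.

An *option* consists of a round and one candidate from that round for each prompt. Its weight $a_\iota$ is $1/R$ times the product of the candidate weights. Choose a distribution $w$ over options that maximizes average reward minus $\frac\beta n\sum_\iota w_\iota\log(w_\iota/a_\iota)$, subject to average cost at most $\tau$. Return an option drawn from $w$. This is safe by construction.

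The dual function of this program is

$$\hat g(\lambda)=\frac\beta n\log\Big(\frac1R\sum_te^{nF_t(\lambda)/\beta}\Big).$$

The fallback gives strong duality, and (11) places a minimizer $\hat\lambda$ in $\mathcal K$. Calls within a round are conditionally independent, so the expected weighted measure of the options is at most $\bigotimes_i\nu_i$. KL divergence from a product measure dominates the sum of the marginal divergences. Thus (5) gives $J(\hat\pi)\ge\mathbb E\,\hat g(\hat\lambda)$.

**Part (a).** Take $k=1$, $R=T$ and $A=U+L+B$, so that $A-F_t\in[B,3B]$ on $\mathcal K$. Let $\lambda_t$ be the mean of the density on $\mathcal K$ proportional to $\prod_{s<t}(A-F_s)$.

Write $I_t=\int_{\mathcal K}\prod_{s\le t}(A-F_s)$. By concavity, $I_t/I_{t-1}\le A-F_t(\lambda_t)$. Restricting the integral to $(1-\alpha)\hat\lambda+\alpha\mathcal K$, with $\alpha=d/(T+d)$, gives

$$I_T\ge I_0\,\alpha^d(1-\alpha)^T\prod_t\big(A-F_t(\hat\lambda)\big).$$

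Let $\Gamma$ be the geometric mean of the numbers $A-F_t(\hat\lambda)$, and let $\xi=\frac dT\log(e(1+T/d))$. The two bounds and the AM–GM inequality imply

$$\Gamma\le e^{\xi}\,\frac1T\sum_t\big(A-F_t(\lambda_t)\big).$$

The map $u\mapsto\exp(-e^u/\beta)$ is convex where $e^u\ge\beta$. The power-mean and Jensen inequalities therefore give

$$\hat g(\hat\lambda)\ge\beta\log\Big(\frac1T\sum_te^{F_t(\hat\lambda)/\beta}\Big)\ge A-\Gamma.$$

For $\beta=0$, this says only that a minimum is at most a geometric mean.

If $\xi\le1$, then $e^\xi-1\le2\xi$, and so

$$\hat g(\hat\lambda)\ge\frac1T\sum_tF_t(\lambda_t)-6B\xi.$$

If $\xi>1$, the same bound follows from the range of the $F_t$. Take expectations, and use (12) together with $3\beta\epsilon\le B\xi$.

**Part (b).** Take $k=\lfloor T/R\rfloor\ge2$. Start from $\mathcal K_1=\mathcal K$, and let $\lambda_t$ be the centroid of $\mathcal K_t$. Let $e_t$ be a subgradient of $F_t$ at $\lambda_t$, replaced by any nonzero vector if it vanishes. Set

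$$\mathcal K_{t+1}=\mathcal K_t\cap\{\lambda:e_t\cdot(\lambda-\lambda_t)\le0\}.$$

Every point removed in round $t$ has $F_t(\lambda)\ge F_t(\lambda_t)$.

A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side (Grünbaum, 1960). Since $(1-1/e)^R<\epsilon^d$, some point of $(1-\epsilon)\hat\lambda+\epsilon\mathcal K$ is removed, say in round $t$. Convexity gives $F_t(\lambda_t)\le F_t(\hat\lambda)+2L\epsilon$. Hence

$$\hat g(\hat\lambda)\ge\min_tF_t(\lambda_t)-2L\epsilon-\frac{\beta\log R}n. \tag{13}$$

Condition on the past, and apply the grouping argument (9) at the single point $\lambda_t$, with $(N,M)=(1,k)$. Inequality (12) takes the place of $g_N\ge V_N$. With $s=16B/(3(k-1))$, inequality (7) gives

$$\mathbb E\exp\Big(\frac{n\,(V'-F_t(\lambda_t))}{2s}\Big)\le1.$$

Summing over rounds and applying Jensen's inequality yields

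$$\mathbb E\min_tF_t(\lambda_t)\ge V'-\frac{2s\log R}n.$$

Substitute this into (13), and use $k-1\ge T/(3R)$ and $(2L+3\beta)\epsilon\le B/(nT)$. $\square$

## G Proofs of Theorems 7 and 8

The responses are $\bot,0,1,\dots,d$. Responses $\bot$ and $0$ have zero reward and zero cost. Response $j\ge1$ has reward $1$, and its cost is the $j$th unit vector.

**A likelihood-ratio bound.** Suppose a rule sees $m$ draws in total from a distribution with $p(j)=\theta$, $p(0)\ge\frac34$ and $m\theta\le\frac14$. Move mass $\varepsilon\theta$ from $0$ to $j$, where $0<\varepsilon\le1$. The probability of any sample containing $j$ is multiplied by at least

$$(1+\varepsilon)(1-4\varepsilon\theta/3)^m\ge(1+\varepsilon)(1-\varepsilon/3)\ge1+\varepsilon/3. \tag{14}$$

A rule can return $j$ only after drawing it. Its expected $j$th cost therefore grows by at least this factor.

**Rare responses.** Let

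$$\theta=\frac1{4nM},\qquad d'=\min\{d,\lfloor nM/N\rfloor\}.$$

At every prompt, give each of $1,\dots,d'$ probability $\theta$ and put the remaining mass on $0$. Since $Nd'\theta\le\frac14$,

$$\sigma:=1-(1-d'\theta)^N\ge\tfrac78Nd'\theta.$$

Set every $\tau_j=\sigma/d'$. Consider the $N$-candidate rule that returns a uniformly chosen nonzero draw, or $\bot$ if there is none. It is safe and has helpfulness $\sigma$.

An $M$-candidate rule that is always safe must remain safe when any one $p(j)$ is doubled. By (14) with $\varepsilon=1$, its $j$th cost at the original instance is at most $\frac34\tau_j$. Its helpfulness is the sum of its first $d'$ costs, so its regret is at least

$$\frac\sigma4\ge\frac1{40}\min\Big\{1,\frac{dN}{nM}\Big\}. \tag{15}$$

The comparator has coverage $N$, which gives the coverage lower bound in Section 4.1. For the wrapper lower bound, take $N=1$ and the decoder that draws once from $p_i$ and returns the better of the draw and $\bot$ under $z_i(\cdot,\lambda)$. It has $V_{\rm dec}=V_1$, and any $T$-call wrapper for it is a $T$-candidate rule.

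Put $\Delta=(M-N)/N$. If $\Delta>\frac1{100}$, then $N/M\ge1/(101\Delta)$. If $\Delta\le\frac1{100}$ and $n<16d$, then $dN/(nM)\ge\frac1{17}$. In both cases, (15) proves Theorem 7.

**Few extra samples.** Assume now that $\Delta\le\frac1{100}$ and $n\ge16d$. Form $d$ blocks of $b=\lfloor n/d\rfloor$ prompts, and let any remaining prompts always produce $0$. Set

$$m=\min\{b/16,\ (100\Delta)^{-2}\}\ge1,\qquad o_\ell=\frac m{bM}\big(1+m^{-1/2}\big)^\ell\quad(\ell=0,1,2).$$

Each block has a state $\ell\in\{0,1,2\}$. In state $\ell$, a draw in block $j$ equals $j$ with probability $o_\ell/(1+o_\ell)$, and equals $0$ otherwise. Let

$$t=b\big(1-(1+o_0)^{-N}\big),\qquad\tau_j=t/n.$$

An $N$-candidate rule that knows the states can return response $j$ exactly $t$ times in expectation. Hence $V_N\ge dt/n$ in all states.

Fix a block $j$ and the states of the other blocks. Suppose the given rule returns $j$ an expected $t-R_\ell$ times in state $\ell$. Safety implies $R_\ell\ge0$. Let $W\ge0$ count the prompts at which $j$ is drawn but not returned. Then

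$$\mathbb E_\ell W=\mu_\ell-t+R_\ell,\qquad\mu_\ell=b\big(1-(1+o_\ell)^{-M}\big).$$

Bernoulli's inequality gives $t\le\mu_0\le\min\{m,(1+\Delta)t\}$. On $[o_0,o_2]$, the derivative of $b(1-(1+o)^{-M})$ lies in $[bM/2,bM]$, because $(M+1)o_2\le\frac12$. Therefore

$$0\le\mu_0-t\le\frac{\sqrt m}{100},\qquad\mu_1-\mu_0\ge\frac{\sqrt m}2,\qquad\mu_2-\mu_0\le3\sqrt m.$$

Let $P_\ell$ be the probability mass function of the block's $bM$ draws. Since $o_1^2=o_0o_2$ and $o_0+o_2-2o_1=1/(bM)$,

$$\frac{P_1^2}{P_0P_2}=\Big(\frac{(1+o_0)(1+o_2)}{(1+o_1)^2}\Big)^{bM}\le e.$$

By Cauchy–Schwarz, $(\mathbb E_1W)^2\le e\,\mathbb E_0W\,\mathbb E_2W$. If both $R_0$ and $R_2$ were at most $\sqrt m/100$, this would give

$$\frac m4\le e\cdot0.02\cdot3.02\,m<\frac m5,$$

a contradiction. Hence $R_0+R_2>\sqrt m/100$.

Now draw the block states independently and uniformly from $\{0,2\}$. The average regret is at least

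$$\frac{d\sqrt m}{200n}\ge\frac1{20000}\min\Big\{\sqrt{\frac dn},\ \frac d{n\Delta}\Big\}.$$

This completes the proof of Theorem 7. $\square$

**Two-stage methods.** Let $p(1)=\theta=1/(4M)$ and $p(0)=1-\theta$. Set

$$\tau=1-(1-\theta)^N\ge\frac{7N}{32M}.$$

Best-of-$N$ is safe and has helpfulness $\tau$.

Let $\varepsilon=n_0^{-1/2}$, and define $p'$ by $p'(1)=(1+\varepsilon)\theta$. The KL divergence between the laws of the calibration data under $p'$ and under $p$ is at most $n_0M\varepsilon^2\theta/(1-\theta)\le\frac13$. By Pinsker's inequality, their total variation distance is below $0.41$.

Thus, under $p$, the output rule is safe for $p'$ with probability at least $0.49$. By (14), any such rule has helpfulness at most

$$\frac{\tau}{1+\varepsilon/3}\le\tau-\frac{\tau\varepsilon}4\le V_N-\frac N{20M\sqrt{n_0}}$$

under $p$. This proves Theorem 8. $\square$
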